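\documentclass[envcountsame,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ck}{\mathsf{C}}
\newcommand{\ek}{\mathsf{E}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\LPC}{\mathsf{LP}_h^{\mathsf{C}}}
\newcommand{\SC}{\mathsf{S4}_h^{\mathsf{C}}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\TCS}{\mathcal{TCS}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Req}{\widehat{\mathcal{E}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\ccl}{\mathsf{ccl}}
\newcommand{\Taut}{\mathrm{Taut}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\Thm}{\mathrm{Th}_0}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\imp}{\mathrm{imp}}
\newcommand{\val}[1]{\lVert #1\rVert}
\newcommand{\PS}{\mathrm{PSPACE}}
\newcommand{\NP}{\mathrm{NP}}

\title{The Complexity of Explicit Common Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
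The justification logic $\LPC$ of Bucheli, Kuznets, and Studer has evidence terms for $h$ agents and for their common knowledge. Its authors proved completeness and the finite model property and asked for its complexity. We show that $\LPC$ is complete for finitely described models in which truth can be evaluated in polynomial space, and that $\LPC$ is $\PS$-complete for every $h\geq1$. Even checking whether a given ground term provably justifies a given formula is $\PS$-hard. More generally, we prove a dichotomy for schematic, $\ck$-axiomatically appropriate constant specifications that have a polynomial-time presentation: the logic is $\PS$-complete if some constant justifies all tautologies and $\Pi_2^p$-complete otherwise. The same proofs show that the Logic of Proofs is $\PS$-complete when all tautologies are axioms and every constant justifies every axiom.
\end{abstract}

\section{Introduction}

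In a \emph{justification logic}, a claim of knowledge has the form $[t]A$, where the term $t$ records the evidence for $A$. The prototype is Artemov's \emph{Logic of Proofs} $\LP$~\cite{Art01}, which refines the modal logic $\mathsf{S4}$. Recording evidence often lowers complexity. While $\mathsf{S4}$ is $\PS$-complete, Kuznets~\cite{Kuz00} placed $\LP$ in $\Pi_2^p$. Krupski~\cite{Kru06} placed its \emph{reflected fragment}, the set of theorems of the form $[t]A$, in $\NP$.

Bucheli, Kuznets, and Studer~\cite{BKS10,BKS11} added evidence for \emph{common knowledge}. Their main theorem says that the resulting logic $\LPC$ is sound and complete for a Kripke-style semantics, and even for models with a single world. Such a model still carries an infinite evidence function, so the theorem gives no algorithm. They asked whether $\LPC$ is decidable and how its complexity compares with that of the modal logic $\SC$, which is EXPTIME-complete for $h\geq2$~\cite{HM92}. They later obtained a decidability theorem for justification logic with common knowledge by means of generated submodels~\cite{BKS13} (see also~\cite{Buc12}). To our knowledge, the complexity question has not been answered.

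In this paper, we answer it: $\LPC$ is $\PS$-complete for every $h\geq1$. The upper bound is a quantitative form of the finite model property. Every non-theorem fails in a one-world model that is described by some of its subformulae and in which truth is decidable in polynomial space. The lower bound holds already for the reflected fragment. We also determine how the complexity depends on the \emph{constant specification}, which says which constants justify which axioms (see Fig.~\ref{fig:results}).

\begin{figure}
\centering
\begin{tabular}{l@{\quad}l@{\quad}l}
\textbf{Specification} & \textbf{Reflected fragment} & \textbf{Whole logic}\\
locally finite & in P & coNP-complete\\
no tautology constant & $\NP$-complete & $\Pi_2^p$-complete\\
some tautology constant & $\PS$-complete & $\PS$-complete
\end{tabular}
\caption{Complexity for effective constant specifications. In the last two rows the specification is also schematic and weakly appropriate (Definition~\ref{def:cs}). A tautology constant is one that justifies all tautologies. The logic $\LPC$ belongs to the last row.}
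\label{fig:results}
\end{figure}

The analogy with $\LP$ would suggest the answer $\Pi_2^p$. The bounds of Kuznets and Krupski, however, rely on each constant justifying finitely many axiom schemes, whereas a constant of $\LPC$ can justify all tautologies at once. Checking a term then means finding intermediate formulae that solve certain syntactic equations and also make certain expressions tautologies. A formula $A$ cannot contain $[t]A$, and this restricts the atoms on which its truth value may depend. We show that these restrictions behave exactly like a quantifier prefix.

Several of our tools come from earlier work. One-world models and least evidence functions go back to Mkrtychev~\cite{Mkr97}, and finitely generated evidence for common knowledge is used in~\cite{BKS13}. Guessing a derivation along a term and then unifying is the method of~\cite{Kuz00,Kru06}. Guessing identifications and a linear order is adapted from the combination method of Baader and Schulz~\cite{BS96}. The link between such orders and quantifier prefixes is Baader's~\cite{Baa98}, who proved that general Boolean unification is $\PS$-complete. In our setting equations are syntactic and $[t]$ does not respect Boolean equivalence, so we give direct proofs. The main new step is Lemma~\ref{lem:tests}, which forces intermediate formulae into a prescribed shape even if no constant distinguishes one axiom from another.

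Lower bounds at the level of $\Pi_2^p$ were proved for $\LP$ by Milnikel~\cite{Mil07} and by Buss and Kuznets~\cite{BK12}, who also showed the reflected fragment to be $\NP$-hard. These results assume that each constant justifies at most one scheme. Achilleos~\cite{Ach15} removed this assumption for the whole logic, by a method that does not cover the reflected fragment. Our reduction for the middle row of Fig.~\ref{fig:results} modifies his so that it covers both. Achilleos also obtains logics of higher complexity from interaction axioms between agents. Our $\PS$ lower bound has a different source and needs only one agent.

We fix the setting in Sect.~\ref{sec:syntax} and introduce generated models in Sect.~\ref{sec:basic}. In Sect.~\ref{sec:upper}, we prove the quantitative completeness theorem. In Sect.~\ref{sec:lower}, we give the two reductions, and in Sect.~\ref{sec:class}, we derive the classification.

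\section{Syntax and Semantics}
\label{sec:syntax}

We first recall the system of~\cite{BKS10}. Fix $h\geq1$, and let $i$ range over the agents $1,\dots,h$. Each \emph{term} has one of the sorts $1,\dots,h,\ek,\ck$, and each sort has its own countably infinite sets of constants and proof variables. Compound terms are formed as follows:
\begin{enumerate}
\item $t\cdot s$ and $t+s$ have sort $*$ if $t$ and $s$ have sort $*\in\{1,\dots,h,\ck\}$;
\item $!t$ has sort $i$ if $t$ does;
\item $\langle t_1,\dots,t_h\rangle$ has sort $\ek$ if each $t_i$ has sort $i$;
\item $\pi_it$ has sort $i$ if $t$ has sort $\ek$;
\item $\ccl_1(t)$ and $\ccl_2(t)$ have sort $\ek$ if $t$ has sort $\ck$;
\item $\ind(t,s)$ has sort $\ck$ if $t$ has sort $\ck$ and $s$ has sort $\ek$.
\end{enumerate}
A term without variables is \emph{ground}. \emph{Formulae} are built from propositional variables $P_1,P_2,\dots$ by $\neg,\wedge,\vee,\to$ and the operators $[t]$. Since $t$ determines its sort, we put no index on $[t]$. Application associates to the left, implication associates to the right, and $\top$ abbreviates $P_1\to P_1$.

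An \emph{atom} is a propositional variable or a formula $[t]A$. A \emph{Boolean valuation} assigns arbitrary truth values to atoms, and $\Taut$ is the set of formulae true under all Boolean valuations. The set $\Ax$ of \emph{axioms} consists of all well-sorted formulae of the following forms:
\begin{enumerate}
\item the members of $\Taut$;
\item $[t](A\to B)\to([s]A\to[t\cdot s]B)$; \hfill (application)
\item $[t]A\to[t+s]A$, \quad $[s]A\to[t+s]A$; \hfill (sum)
\item $[t]A\to A$ for $t$ of sort $i$; \hfill (reflexivity)
\item $[t]A\to[!t][t]A$; \hfill (inspection)
\item $[t_1]A\wedge\dots\wedge[t_h]A\to[\langle t_1,\dots,t_h\rangle]A$; \hfill (tupling)
\item $[t]A\to[\pi_it]A$; \hfill (projection)
\item $[t]A\to[\ccl_1(t)]A$, \quad $[t]A\to[\ccl_2(t)][t]A$; \hfill (co-closure)
\item $A\wedge[t](A\to[s]A)\to[\ind(t,s)]A$. \hfill (induction)
\end{enumerate}

For a set $\Delta$ of atoms, put $\Delta(t):=\{A:[t]A\in\Delta\}$. A \emph{constant specification} $\CS$ is a set of atoms $[c]A$, where $c$ is a constant and $A\in\Ax$. We say that $c$ \emph{justifies} the members of $\CS(c)$. We write $\Gamma\vdash_\CS A$ if $A$ follows from $\Ax\cup\CS\cup\Gamma$ by modus ponens. The logic $\LPC(\CS)$ is $\{A:{}\vdash_\CS A\}$. The logic $\LPC$ is $\LPC(\TCS)$, where
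\[
\TCS:=\{[c]A : c\text{ is a constant of sort }\ck\text{ and }A\in\Ax\}.
\]
We abbreviate $\LPC(\varnothing)$ to $\Thm$. The deduction theorem holds because modus ponens is the only rule. Axioms 4, 7, and 8 give
\begin{equation}\label{eq:refl}
\vdash_\CS[t]A\to A\qquad\text{for terms $t$ of every sort.}
\end{equation}

Given a map $\Ev$ from terms to sets of formulae, let $\Req(t):=\varnothing$ for constants and variables, and let
\begin{align*}
\Req(t\cdot s)&:=\{B:(A\to B)\in\Ev(t)\text{ for some }A\in\Ev(s)\},\\
\Req(t+s)&:=\Ev(t)\cup\Ev(s),\\
\Req(\langle t_1,\dots,t_h\rangle)&:=\Ev(t_1)\cap\dots\cap\Ev(t_h),\\
\Req(u)&:=\Ev(t)\quad\text{if $u$ is $\pi_it$ or $\ccl_1(t)$},\\
\Req(u)&:=\{[t]A:A\in\Ev(t)\}\quad\text{if $u$ is $!t$ or $\ccl_2(t)$},\\
\Req(\ind(t,s))&:=\{A\in\Ev(s):(A\to[s]A)\in\Ev(t)\}.
\end{align*}

\begin{definition}
An \emph{M-model} is a pair $\M=(\Ev,\nu)$, where $\nu$ is a set of propositional variables and $\Req(t)\subseteq\Ev(t)$ for all $t$. It \emph{meets} $\CS$ if $\CS(c)\subseteq\Ev(c)$ for all constants $c$. We put $\M\Vdash P$ iff $P\in\nu$, treat the connectives classically, and put
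\[
\M\Vdash[t]A\quad\text{iff}\quad A\in\Ev(t)\text{ and }\M\Vdash A.
\]
\end{definition}

These are the one-world models of~\cite{BKS10}. We use only the soundness half of the following theorem.

\begin{theorem}[Bucheli, Kuznets, and Studer]\label{thm:bks}
For every constant specification $\CS$, we have $\vdash_\CS A$ iff $A$ is true in all M-models meeting $\CS$.
\end{theorem}

To describe constant specifications, we extend the language by \emph{unknowns} $X,Y,\dots$, each standing either for a formula or for a term of a given sort. Terms and formulae of the extended language are \emph{patterns}. An \emph{instantiation} $\sigma$ replaces every unknown by an ordinary formula or term of the right kind, and $e\sigma$ is an \emph{instance} of the pattern $e$. Propositional and proof variables are not affected by $\sigma$. A \emph{substitution}, in contrast, replaces propositional variables by formulae and proof variables by terms of the same sort.

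\begin{definition}\label{def:cs}
A constant specification $\CS$ is
\begin{enumerate}
\item \emph{effective} if a polynomial-time algorithm produces, for each constant $c$, a finite list $L(c)$ of formula patterns, possibly with an extra entry $\Taut$, such that $\CS(c)$ consists of the instances of these patterns and, if the extra entry is present, all tautologies;
\item \emph{locally finite} if each $\CS(c)$ is finite;
\item \emph{schematic} if each $\CS(c)$ is closed under substitutions;
\item \emph{weakly appropriate} if every axiom follows by modus ponens alone from formulae justified by constants of sort $\ck$.
\end{enumerate}
A constant $c$ is a \emph{tautology constant} if $\Taut\subseteq\CS(c)$.
\end{definition}

In~\cite{BKS10}, a specification is called \emph{$\ck$-axiomatically appropriate} if every axiom is itself justified by a constant of sort $\ck$. This implies weak appropriateness. The specification $\TCS$ is effective, schematic, and weakly appropriate, and it has tautology constants. If we replace the tautologies in $\TCS$ by the instances of a finite complete set of propositional schemes, the first three properties persist, but no tautology constant remains.

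Expressions are encoded as strings with binary indices, and hardness refers to polynomial-time many-one reductions. Recall that truth of quantified Boolean formulae is $\PS$-complete. It is $\Pi_2^p$-complete for prefixes $\forall^*\exists^*$ and $\NP$-complete for prefixes $\exists^*$ (see~\cite{Sto76}). Such a formula is true iff it has \emph{Skolem functions}, which give each existential variable a value depending only on the preceding universal variables so that the matrix always holds.

\section{Basic Properties}
\label{sec:basic}

The set $\Req(t)$ depends only on the values of $\Ev$ at the immediate subterms of $t$. Evidence can therefore be generated by recursion on terms.

\begin{definition}
For a set $\Delta$ of atoms, define $\Ev_\Delta(t):=\Delta(t)\cup\Req_\Delta(t)$. The \emph{generated model} $\M_\Delta$ consists of $\Ev_\Delta$ and the set of propositional variables that belong to $\Delta$.
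\end{definition}

\begin{lemma}\label{lem:gen}
Let $\Gamma$ and $\Delta$ be sets of atoms and $\CS$ be a constant specification.
\begin{enumerate}
\item $\M_\Delta$ is an M-model, and it meets $\CS$ if $\CS\subseteq\Delta$. In particular, it satisfies all of $\Thm$.
\item $\Ev_\Delta(t)$ depends only on the sets $\Delta(u)$ for subterms $u$ of $t$. If these are all empty, so is $\Ev_\Delta(t)$.
\item If $A\in\Ev_{\CS\cup\Gamma}(t)$, then $\Gamma\vdash_\CS[t]A$.
\item $\vdash_\CS[t]A$ iff $A\in\Ev_\CS(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item This follows from the definition and soundness.
\item Use induction on $t$. Every clause for $\Req$ yields $\varnothing$ on empty arguments.
\item Use induction on the term. If $[t]A\in\CS\cup\Gamma$, there is nothing to prove. Otherwise, apply the induction hypothesis and the axiom for the outermost operation. For $\ind(t,s)$, the extra premise $A$ follows from $[s]A$ by~\eqref{eq:refl}.
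\item Use soundness in $\M_\CS$ for one direction and item~3 for the other. \qed
\end{enumerate}
\end{proof}

The next lemma is a one-world form of the generated submodel construction of~\cite{BKS13}.

\begin{lemma}\label{lem:small}
For every $\CS$, we have $\vdash_\CS F$ iff $\M_{\CS\cup\Gamma}\Vdash F$ for every set $\Gamma$ of atoms that are subformulae of $F$.
\end{lemma}

\begin{proof}
One direction is soundness. For the other, suppose $\nvdash_\CS F$ and take a maximal $\CS$-consistent set $w$ with $F\notin w$. Let $\Gamma$ consist of the atoms in $w$ that are subformulae of $F$, and let $\M:=\M_{\CS\cup\Gamma}$. We show by induction that a subformula of $F$ is true in $\M$ iff it belongs to $w$. Only the case $[t]A$ needs an argument.

If $[t]A\in w$, then $A\in\Gamma(t)$. Moreover, $A\in w$ by~\eqref{eq:refl}, so $\M\Vdash A$ by the induction hypothesis. Hence $\M\Vdash[t]A$. Conversely, if $\M\Vdash[t]A$, then $\Gamma\vdash_\CS[t]A$ by Lemma~\ref{lem:gen}.3, so $[t]A\in w$. It follows that $\M\nVdash F$. \qed
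\end{proof}

For the lower bounds, we need a single term that justifies several schemes.

\begin{lemma}\label{lem:uniform}
Let $\CS$ be schematic and weakly appropriate, $i$ be an agent, and $S$ be a nonempty finite set of axioms. There is a ground term $a$ of sort $i$ such that $\Ev_\CS(a)\subseteq\Thm$ and $\Ev_\CS(a)$ contains all substitution instances of the members of $S$.
\end{lemma}

\begin{proof}
For $A\in S$, take a derivation by modus ponens from formulae justified by constants of sort $\ck$. Replacing these formulae by their constants and modus ponens by application gives a term $t_A$. Since $\CS$ is schematic, a substitution turns the derivation into another one with the same term. Thus, $\Ev_\CS(t_A)$ contains all substitution instances of $A$. Let $t$ be the sum of the terms $t_A$, and put $a:=\pi_i\ccl_1(t)$. Every member of $\Ev_\CS(a)=\Ev_\CS(t)$ follows from axioms by modus ponens. \qed
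\end{proof}

\section{Effective Completeness}
\label{sec:upper}

To evaluate formulae in a generated model, we must decide membership in its evidence sets. Even $\Taut$ is not the set of instances of finitely many patterns. Indeed, a pattern with infinitely many instances of the form $\neg^{2n}\top$ has the form $\neg^kX$, and so has the instance $\neg^kP_1$. We therefore keep the requirement of being a tautology as a side condition.

\begin{definition}
A \emph{system} is a finite set of \emph{equations} $e\doteq e'$ and \emph{conditions} $\Taut(e)$, where $e$ and $e'$ are formula patterns. A \emph{solution} is an instantiation $\sigma$ such that $e\sigma$ and $e'\sigma$ are identical for each equation and $e\sigma\in\Taut$ for each condition.
\end{definition}

We view each pattern other than an unknown as $f(e_1,\dots,e_m)$ with $m\geq0$. Constants and variables have no arguments, and $[t]A$ has the two arguments $t$ and $A$. Solutions may be very long, so we record only which subpatterns they identify and in which order the results can be built.

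\begin{definition}
Let $N$ be the set of all subpatterns of a system, both terms and formulae. A \emph{ranking} is a map $r$ from $N$ onto some set $\{1,\dots,n\}$ such that
\begin{description}
\item[(R1)] the two sides of each equation have the same rank;
\item[(R2)] two patterns of the same rank are both formulae or both terms of one sort, and if neither is an unknown, they have the same outermost symbol and their corresponding arguments have the same rank;
\item[(R3)] the arguments of a pattern have smaller rank than the pattern.
\end{description}
\end{definition}

Call a rank of formula patterns \emph{atomic} if it contains a propositional variable or a pattern $[e]e'$, \emph{Boolean} if it contains a pattern whose outermost symbol is a connective, and \emph{free} if it contains only unknowns. By (R2), exactly one of these cases applies.

We associate a quantified Boolean formula $\Phi_r$ with $r$. It has a variable $p_k$ for each rank $k$ of formula patterns. These variables are quantified in increasing order of $k$, universally if $k$ is atomic and existentially otherwise. The matrix is the conjunction of the variables $p_{r(e)}$ for all conditions $\Taut(e)$ and of the equivalences
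\[
p_{r(\neg e)}\leftrightarrow\neg p_{r(e)},\qquad
p_{r(e\circ e')}\leftrightarrow(p_{r(e)}\circ p_{r(e')})
\]
for all $\neg e$ and $e\circ e'$ in $N$, where $\circ\in\{\wedge,\vee,\to\}$.

\begin{lemma}\label{lem:rank}
A system has a solution iff it has a ranking $r$ such that $\Phi_r$ is true.
\end{lemma}

\begin{proof}
Let $\sigma$ be a solution. List the distinct expressions $e\sigma$, $e\in N$, as $g_1,\dots,g_n$ in nondecreasing order of the size of their syntax trees. Define $r$ by $e\sigma=g_{r(e)}$. Then (R1)--(R3) hold.

The formulae $g_k$ for atomic $k$ are distinct atoms. For an assignment $b$ to the universal variables, let $v_b$ be the Boolean valuation that gives each of these atoms $g_k$ the value $b(p_k)$ and all other atoms the value $0$. Give each existential variable $p_k$ the value $v_b(g_k)$. This value depends on $b(p_l)$ only if $g_l$ is a subformula of $g_k$. Since $g_l\neq g_k$, this implies $l<k$. The equivalences in the matrix hold because $v_b$ is a Boolean valuation, and the remaining conjuncts hold because $\sigma$ satisfies the conditions. Thus, we have Skolem functions for $\Phi_r$.

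Conversely, fix a ranking $r$ and Skolem functions for $\Phi_r$. Define expressions $g_1,\dots,g_n$ by recursion:
\begin{itemize}
\item If rank $k$ contains $f(e_1,\dots,e_m)$, put $g_k:=f(g_{r(e_1)},\dots,g_{r(e_m)})$. This is well defined by (R2) and (R3).
\item If it contains only term unknowns, let $g_k$ be a proof variable of their sort.
\item If it is a free rank of formulae, express the Skolem function for $p_k$ by a Boolean formula in the universal variables $p_l$ with $l<k$, using $\top$ and $\neg\top$ for the truth values. Replace each $p_l$ by $g_l$ to obtain $g_k$.
\end{itemize}
Put $X\sigma:=g_{r(X)}$ for the unknowns in $N$. By induction on $e\in N$, we have $e\sigma=g_{r(e)}$. Hence, $\sigma$ satisfies the equations by (R1).

Now let $v$ be any Boolean valuation. Give each universal variable $p_k$ the value $v(g_k)$, and evaluate the existential variables by their Skolem functions. The matrix is then true. By induction on $k$, every $p_k$ has the value $v(g_k)$. For free $k$ this follows from the choice of $g_k$, and for Boolean $k$ from the corresponding equivalence in the matrix. Therefore, $v(e\sigma)=1$ for each condition $\Taut(e)$. \qed
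\end{proof}

\begin{corollary}\label{cor:systems}
Solvability of systems is in $\PS$. For systems without conditions, it is in $\NP$.
\end{corollary}

\begin{proof}
A ranking has polynomial size and can be verified in polynomial time. We can thus try all rankings and evaluate each $\Phi_r$ in polynomial space. If there are no conditions, then by (R2) and (R3) the matrix only defines the variable of each Boolean rank from earlier variables. In this case $\Phi_r$ is always true, and it suffices to guess a ranking. \qed
\end{proof}

The \emph{evidence problem} for $\CS$ asks, given a finite set $\Gamma$ of atoms, a term $u$, and a formula $A$, whether $A\in\Ev_{\CS\cup\Gamma}(u)$.

\begin{lemma}\label{lem:evidence}
Let $\CS$ be effective. Its evidence problem is in $\PS$. It is in $\NP$ if there is no tautology constant, and in $\mathrm{P}$ if $\CS$ is locally finite.
\end{lemma}

\begin{proof}
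Write $\Ev$ for $\Ev_{\CS\cup\Gamma}$. For a term $u$ and a formula unknown $X$, the nondeterministic procedure $\Gen(u,X)$ outputs a system. It chooses one of the following options and fails if none is available.
\begin{enumerate}
\item Choose $B\in\Gamma(u)$ and output $X\doteq B$.
\item If $u$ is a constant, choose an entry of $L(u)$. For the entry $\Taut$, output $\Taut(X)$. For a pattern, take a copy $e$ with fresh unknowns and output $X\doteq e$.
\item If $u$ is compound, take fresh unknowns $Y,Z$ and follow this table:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
u&\text{output}&\text{calls}\\\hline
t\cdot s&Y\doteq(Z\to X)&\Gen(t,Y)\text{ and }\Gen(s,Z)\\
t+s&&\Gen(t,X)\text{ or }\Gen(s,X)\\
\langle t_1,\dots,t_h\rangle&&\Gen(t_i,X)\text{ for all }i\\
\pi_it,\ \ccl_1(t)&&\Gen(t,X)\\
{!t},\ \ccl_2(t)&X\doteq[t]Y&\Gen(t,Y)\\
\ind(t,s)&Y\doteq(X\to[s]X)&\Gen(t,Y)\text{ and }\Gen(s,X)
\end{array}
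\]
\end{enumerate}
By induction on $u$, we have $B\in\Ev(u)$ iff some successful run outputs a system that has a solution with $X\sigma=B$. Indeed, the three options correspond to the three parts of $\Ev(u)=\Gamma(u)\cup\CS(u)\cup\Req(u)$, and the table restates the definition of $\Req$. Solutions for different calls can be merged because the calls share no unknown except possibly $X$, whose value is prescribed.

A run visits each subterm occurrence at most once and so takes polynomial time. To decide the evidence problem, run $\Gen(u,X)$, add $X\doteq A$, and apply Corollary~\ref{cor:systems}. All runs can be tried in polynomial space. If there is no tautology constant, no condition is ever output, which gives the $\NP$ bound.

Finally, if $\CS$ is locally finite, its lists contain only ordinary formulae. Let $\ell$ be the total length of the input and of the lists for its constants. For each subterm $t$ of $u$, the cardinality of $\Req(t)$ is at most the sum of the cardinalities of $\Ev$ at the immediate subterms. Hence, $\Ev(t)$ has at most $\ell^2$ members. Each clause lengthens a formula by at most one prefix $[s]$, with $s$ a subterm of $u$, so these members have length $O(\ell^2)$. The sets $\Ev(t)$ can thus be computed bottom-up in polynomial time. \qed
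\end{proof}

\begin{theorem}[Effective completeness]\label{thm:upper}
Let $\CS$ be effective. A formula $F$ is unprovable in $\LPC(\CS)$ iff it fails in $\M_{\CS\cup\Gamma}$ for some set $\Gamma$ of atoms that are subformulae of $F$. For finite $\Gamma$ and arbitrary $A$, the relation $\M_{\CS\cup\Gamma}\Vdash A$ is decidable in space polynomial in the length of $\Gamma$ and $A$.

Consequently, $\LPC(\CS)$ is in $\PS$. It is in $\Pi_2^p$ if there is no tautology constant, and in $\mathrm{coNP}$ if $\CS$ is locally finite.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:small}. The truth value of $A$ can be computed in polynomial time with one query to the evidence problem for each subformula $[t]B$. By guessing $\Gamma$, unprovability is therefore in $\NP$ relative to the evidence problem. All the bounds now follow from Lemma~\ref{lem:evidence}. \qed
\end{proof}

\begin{remark}
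Decidability of $\CS$ cannot replace effectiveness, even for schematic, $\ck$-axiomatically appropriate specifications. We adapt an idea of Kuznets (see~\cite{Kuz08}). Put $T_n:=\neg^{2n}\top$, and take distinct constants $c,c'$ of sort $\ck$. Let $c$ justify the substitution instances of those formulae $T_m\to T_n$ for which the $n$th Turing machine halts within $m$ steps. Let $c'$ justify all axioms, and let other constants justify nothing. This specification is decidable. By Lemma~\ref{lem:gen}.4, however, $[c\cdot c']T_n$ is provable iff the $n$th machine halts.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}

Throughout this section, $\CS$ is schematic and weakly appropriate.

Assume first that there is a tautology constant $c$. According to the sort of $c$, one of the terms $c$, $\pi_1c$, and $\pi_1\ccl_1(c)$ is a term $o$ of some agent's sort $i$ with
\[
\Taut\subseteq\Ev_\CS(o)\subseteq\Ax.
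\]
Adding to $o$ a term from Lemma~\ref{lem:uniform}, we obtain a ground term $a$ of sort $i$, with $o$ as a subterm, such that $\Ev_\CS(a)\subseteq\Thm$ and $\Ev_\CS(a)$ contains all tautologies and all application and inspection axioms of sort $i$. Take distinct constants $c_0,c_1,\dots$ of sort $i$ that do not occur in $a$, and put
\[
a_0:=a+c_0,\quad Q:=[a_0]\top,\quad d_1:=o+c_1,\quad d_j:=(a+c_j)\cdot{!a_0}\quad(j\geq2).
\]
We call the terms $d_j$ \emph{registers}. Let $D:=\{A:(Q\to A)\in\Taut\}$. Then $Q\in D$, and $A\in D$ implies $(B\to A)\in D$ for every $B$. Since $Q\in\Ev_\CS(!a_0)$, we have
\begin{equation}\label{eq:reg}
\Taut\subseteq\Ev_\CS(d_1)\subseteq\Ax,\qquad D\subseteq\Ev_\CS(d_j)\quad(j\geq2).
\end{equation}

A \emph{test} is a term built from registers by $\cdot$ and $!$. No register can be decomposed into smaller tests, because $d_1$ is a sum and $!a_0$ is not a test.

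\begin{definition}
A \emph{filling} of $d_1,\dots,d_m$ is a tuple $(A_1,\dots,A_m)$ with $A_j\in\Ev_\CS(d_j)$. It gives \emph{values} to tests over these registers by
\[
\val{d_j}:=A_j,\qquad\val{!u}:=[u]\val{u},\qquad
\val{u\cdot v}:=B\ \text{ if }\ \val{u}=(\val{v}\to B).
\]
In all other cases, the value is undefined. The filling \emph{passes} $u$ if $\val{u}=Q$.
\end{definition}

A register is evidence for infinitely many formulae, and its different occurrences in a term may contribute different ones. The next lemma makes all occurrences in a family of tests contribute the same formula. The idea is to select one atom $[d_j]A_j$ by a single occurrence of $!d_j$ and then to reason from the selected atoms inside the logic.

\begin{lemma}\label{lem:tests}
From registers $d_1,\dots,d_m$ and tests $u_1,\dots,u_k$ over them, where $k\geq1$, one can compute in polynomial time a ground term $t$ and a formula $G$ such that $\vdash_\CS[t]G$ iff some filling passes all of $u_1,\dots,u_k$.
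\end{lemma}

\begin{proof}
Let $w_1,\dots,w_N$ be the tests other than registers that arise in building $u_1,\dots,u_k$ from registers. Put
\[
G:=[u_1]Q\wedge\dots\wedge[u_k]Q,\qquad
t:=a\cdot{!d_1}\cdots{!d_m}\cdot\underbrace{a\cdots a}_{N}.
\]
By Lemma~\ref{lem:gen}.4 and the definition of $\Ev_\CS$, we have $\vdash_\CS[t]G$ iff there are a filling $(A_1,\dots,A_m)$ and formulae $H_1,\dots,H_N\in\Ev_\CS(a)$ such that $\Ev_\CS(a)$ contains
\begin{equation}\label{eq:chain}
[d_1]A_1\to\dots\to[d_m]A_m\to H_1\to\dots\to H_N\to G.
\end{equation}

Suppose a filling passes all the tests. Then every $w_l$ has a value. According to whether $w_l$ is $u\cdot v$ or $!u$, let $H_l$ be
\[
[u]\val{u}\to([v]\val{v}\to[w_l]\val{w_l})
\qquad\text{or}\qquad
[u]\val{u}\to[w_l]\val{w_l}.
\]
This is an application or inspection axiom of sort $i$, so it lies in $\Ev_\CS(a)$. By induction on tests, each $[w_l]\val{w_l}$ follows by modus ponens from these axioms and the atoms $[d_j]A_j$. Hence, so does each conjunct of $G$. Thus, \eqref{eq:chain} is a tautology and lies in $\Ev_\CS(a)$.

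Conversely, take a filling and formulae $H_l$ as in~\eqref{eq:chain}. Consider the generated model $\M_\Delta$ for
\[
\Delta:=\{[a_0]H:H\in\Thm\}\cup\{[d_1]A_1,\dots,[d_m]A_m\}.
\]
This model need not meet $\CS$, but it satisfies $\Thm$ by Lemma~\ref{lem:gen}.1. It therefore satisfies $[a_0]H$ for all $H\in\Thm$.

Each $A_j$ is true in $\M_\Delta$. Indeed, $A_1$ is an axiom. For $j\geq2$, there is an $H\in\Ev_\CS(a_0)\subseteq\Thm$ such that $[a_0]H\to A_j$ belongs to $\Ev_\CS(a+c_j)\subseteq\Thm$. It follows that all atoms $[d_j]A_j$ are true. The formula~\eqref{eq:chain} and the formulae $H_l$ lie in $\Thm$, so $G$ is true as well. In particular,
\begin{equation}\label{eq:pass}
Q\in\Ev_\Delta(u_l)\qquad(1\leq l\leq k).
\end{equation}

It remains to compute $\Ev_\Delta$ on tests. The only terms $s$ with $\Delta(s)\neq\varnothing$ are $a_0,d_1,\dots,d_m$. By the choice of the constants, none of them is a subterm of $o$, of $c_1$, or of $a+c_j$ with $j\geq2$. By Lemma~\ref{lem:gen}.2, $\Ev_\Delta$ is empty on the latter terms. Hence, $\Ev_\Delta(d_j)=\{A_j\}$ for $1\leq j\leq m$. Moreover, $\Delta(u)=\varnothing$ for each test $u$ that is not a register. By induction on tests, $\Ev_\Delta(u)$ is $\{\val{u}\}$ if $u$ has a value and is empty otherwise. Now~\eqref{eq:pass} says that the filling passes every $u_l$. \qed
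\end{proof}

\begin{lemma}\label{lem:pspace}
If $\CS$ is schematic and weakly appropriate and has a tautology constant, then provability of formulae $[t]G$ with ground $t$ is $\PS$-hard.
\end{lemma}

\begin{proof}
We reduce from the truth of
\[
\Phi=\exists p_1\forall q_1\dots\exists p_n\forall q_n\,\varphi,
\]
where $\varphi$ is built from the variables and $\bot$ by $\to$. We may assume that $\varphi$ has the form $(\bot\to\bot)\to\varphi'$.

\smallskip\noindent\textbf{The tests.}
For tests $u$ and $v$, the instruction $g:=\imp(u,v)$ takes two new registers $g$ and $e$ and adds the tests $e\cdot(g\cdot u)$ and $e\cdot v$ to our list. A filling passes both iff $u$ and $v$ have values and
\begin{equation}\label{eq:imp}
\val{g}=(\val{u}\to\val{v}),\qquad\val{e}=(\val{v}\to Q).
\end{equation}
Indeed, the second test determines $\val{e}$, and the first then says that $\val{g\cdot u}=\val{v}$.

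Start with distinct registers $z_0,\widehat p_1,\dots,\widehat p_n$ and the single test $z_0$. Put $\widehat\bot:=z_0$, and carry out the instructions
\[
z_k:=\imp(z_{k-1},\widehat p_k),\qquad
\widehat q_k:=\imp(!z_k,z_0),\qquad
\widehat{\psi\to\chi}:=\imp(\widehat\psi,\widehat\chi)
\]
for $k=1,\dots,n$ and then for the subformulae $\psi\to\chi$ of $\varphi$, from the inside out. Number the registers so that $\widehat\varphi=d_1$. The construction takes polynomial time. By Lemma~\ref{lem:tests}, it suffices to show that $\Phi$ is true iff some filling passes all tests on the list.

For any formulae $U_1,\dots,U_n$, define
\[
Z_0:=Q,\qquad Z_k:=(Z_{k-1}\to U_k),\qquad V_k:=([z_k]Z_k\to Q).
\]
Let $\psi^*$ result from $\psi$ by replacing $p_k$, $q_k$, and $\bot$ with $U_k$, $V_k$, and $Q$ respectively. By~\eqref{eq:imp}, a filling passes all tests iff the following hold for $U_k:=\val{\widehat p_k}$:
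\begin{itemize}
\item each $z_k$ has the value $Z_k$;
\item each register $\widehat\psi$ has the value $\psi^*$;
\item each auxiliary register $e$ has the value prescribed in~\eqref{eq:imp}.
\end{itemize}

\noindent\textbf{From Skolem functions to a filling.}
Suppose $\Phi$ is true. Express the Skolem function for $p_k$ by a formula $\theta_k$ built from $q_1,\dots,q_{k-1}$ and $\bot$ by $\to$. Since $V_l$ depends only on $U_1,\dots,U_l$, we can define $U_k:=\theta_k^*$ by recursion on $k$.

The formulae $Q$ and $V_k$ lie in $D$. Hence, so do all $U_k$, all $Z_k$, all $\psi^*$, and the values prescribed for the auxiliary registers. We check that $\varphi^*$ is a tautology. Let $v$ be a Boolean valuation. If $v(Q)=1$, then $v(\varphi^*)=1$ because $\varphi^*\in D$. If $v(Q)=0$, then $v(U_k)$ is the value of the $k$th Skolem function at $v(V_1),\dots,v(V_{k-1})$, so again $v(\varphi^*)=1$. By~\eqref{eq:reg}, the prescribed values form a filling, and this filling passes all tests.

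\smallskip\noindent\textbf{From a filling to Skolem functions.}
Suppose a filling passes all tests. Then $\varphi^*=\val{d_1}$ is an axiom by~\eqref{eq:reg}. Its antecedent is the implication $Q\to Q$, whereas the antecedents of axioms 2--9 are atoms or conjunctions. So $\varphi^*$ is a tautology.

The atoms $Q,[z_1]Z_1,\dots,[z_n]Z_n$ are distinct because their outer terms are. For $b\in\{0,1\}^n$, let $v_b$ give $[z_k]Z_k$ the value $1-b_k$ for $1\leq k\leq n$, and give all other atoms the value $0$. Then $v_b(Q)=0$ and $v_b(V_k)=b_k$. If $l\geq k$, then $U_k$ is a proper subformula of $[z_l]Z_l$, so this atom does not occur in $U_k$. Thus, $v_b(U_k)$ depends only on $b_1,\dots,b_{k-1}$. As $v_b(\varphi^*)=1$ for all $b$, the maps $b\mapsto v_b(U_k)$ are Skolem functions for $\Phi$. \qed
\end{proof}

We now drop the assumption that there is a tautology constant. As in~\cite{Ach15}, we represent the two truth values of a variable by two atoms and use a term that can select only one of them. For existential variables, we choose provable atoms. This removes the need for hypotheses about them and so covers the reflected fragment.

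\begin{lemma}\label{lem:pitwo}
If $\CS$ is schematic and weakly appropriate, then $\LPC(\CS)$ is $\Pi_2^p$-hard and its reflected fragment is $\NP$-hard.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:uniform}, take a ground term $a$ of sort $1$ such that $\Ev_\CS(a)\subseteq\Thm$ and $\Ev_\CS(a)$ contains all formulae of the forms
\begin{gather}
A\to A,\qquad A\wedge B\to B,\qquad(A\to C)\to(A\wedge B\to C),\label{eq:s1}\\
(A\to B)\to((A\to C)\to(A\to B\wedge C)),\label{eq:s2}\\
(A\to B)\to(A\to B\vee C),\qquad(A\to C)\to(A\to B\vee C),\label{eq:s3}\\
A\to(B\to A\wedge B).\label{eq:s4}
\end{gather}
Let $\Phi=\forall p_1\dots\forall p_l\exists p_{l+1}\dots\exists p_n\,\varphi$, where $\varphi$ is built from literals by $\wedge$ and $\vee$. For $j\leq l$, take propositional variables $S_j^0,S_j^1$ and a proof variable $r_j$ of sort $1$, all distinct. For $j>l$ and $\epsilon\in\{0,1\}$, take distinct constants $c_j^\epsilon$ of sort $1$ that do not occur in $a$, and put
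\[
a_j^\epsilon:=a+c_j^\epsilon,\qquad S_j^\epsilon:=[a_j^\epsilon]\top,\qquad r_j:={!a_j^0}+{!a_j^1}.
\]
Let $\psi^\dagger$ result from $\psi$ by replacing the literals $p_j$ and $\neg p_j$ with $S_j^1$ and $S_j^0$ respectively. For $b\in\{0,1\}^n$, let $K_b:=S_1^{b_1}\wedge\dots\wedge S_n^{b_n}$, bracketed to the left.

Define terms $g_\psi$ by recursion. For a literal in $p_j$, take $a\cdot(a\cdot(\cdots a))$ with $n-j+1$ copies of $a$. Further, put
\[
g_{\psi\wedge\chi}:=a\cdot g_\psi\cdot g_\chi,\qquad g_{\psi\vee\chi}:=a\cdot(g_\psi+g_\chi).
\]
Then $\Ev_\CS(g_\psi)\subseteq\Thm$. If $b$ satisfies $\psi$, then $(K_b\to\psi^\dagger)\in\Ev_\CS(g_\psi)$. This follows by induction, using~\eqref{eq:s1} for literals and~\eqref{eq:s2} and~\eqref{eq:s3} for the connectives. Finally, put $s_1:=r_1$, $s_{j+1}:=a\cdot s_j\cdot r_{j+1}$, $t:=g_\varphi\cdot s_n$, and
\[
F:=\bigwedge_{j\leq l}\bigl([r_j]S_j^0\vee[r_j]S_j^1\bigr)\to[t]\varphi^\dagger.
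\]
For $l=0$, we omit the antecedent. The formula $F$ is computable in polynomial time, so both claims follow once we show that $\Phi$ is true iff $\vdash_\CS F$.

Suppose $\Phi$ is true. Given $b_1,\dots,b_l$, put $\Gamma:=\{[r_j]S_j^{b_j}:j\leq l\}$ and extend these bits to an assignment $b$ satisfying $\varphi$. Then $S_j^{b_j}\in\Ev_{\CS\cup\Gamma}(r_j)$ for all $j\leq n$, so $K_b\in\Ev_{\CS\cup\Gamma}(s_n)$ by~\eqref{eq:s4}. Hence, $\varphi^\dagger\in\Ev_{\CS\cup\Gamma}(t)$, and $\Gamma\vdash_\CS[t]\varphi^\dagger$ by Lemma~\ref{lem:gen}.3. The deduction theorem and reasoning by cases give $\vdash_\CS F$.

Conversely, suppose $\vdash_\CS F$ and fix $b_1,\dots,b_l$. Let $\Gamma$ consist of $S_j^{b_j}$ and $[r_j]S_j^{b_j}$ for $j\leq l$. The antecedent of $F$ is true in $\M_{\CS\cup\Gamma}$, so $\varphi^\dagger\in\Ev_{\CS\cup\Gamma}(t)$. On ground terms, this evidence function agrees with $\Ev_\CS$. Unfolding $t$, we therefore find formulae $B_j\in\Ev_{\CS\cup\Gamma}(r_j)$ with
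\[
B_1,\dots,B_n\vdash_\varnothing\varphi^\dagger.
\]
For $j\leq l$, we have $B_j=S_j^{b_j}$. For $j>l$, we have $B_j=[a_j^{b_j}]H_j$ for some bit $b_j$ and some $H_j\in\Thm$. Put $\Delta:=\{B_1,\dots,B_n\}$. Then $\M_\Delta$ satisfies all $B_j$ and hence $\varphi^\dagger$. It falsifies every $S_j^{1-b_j}$: this is clear for $j\leq l$ and follows from Lemma~\ref{lem:gen}.2 for $j>l$. Since $\varphi^\dagger$ is monotone in the atoms $S_j^\epsilon$, the assignment $b$ satisfies $\varphi$. Thus, $\Phi$ is true. \qed
\end{proof}

\section{Classification}
\label{sec:class}

\begin{theorem}[Complexity]\label{thm:main}
Let $h\geq1$ and let $\CS$ be an effective constant specification.
\begin{enumerate}
\item If $\CS$ is locally finite, then $\LPC(\CS)$ is $\mathrm{coNP}$-complete and its reflected fragment is in $\mathrm{P}$.
\item If $\CS$ is schematic and weakly appropriate and has no tautology constant, then $\LPC(\CS)$ is $\Pi_2^p$-complete and its reflected fragment is $\NP$-complete.
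\item If $\CS$ is schematic and weakly appropriate and has a tautology constant, then $\LPC(\CS)$ and its reflected fragment are $\PS$-complete.
\end{enumerate}
In particular, $\LPC$ and its reflected fragment are $\PS$-complete.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds for the logics. Lemmas~\ref{lem:gen}.4 and~\ref{lem:evidence} give those for the reflected fragments. By soundness, a formula without terms is provable iff it is a tautology, which gives coNP-hardness. The other lower bounds are Lemmas~\ref{lem:pitwo} and~\ref{lem:pspace}. The specification $\TCS$ falls under item~3. \qed
\end{proof}

Deleting the sorts $\ek$ and $\ck$, with the operations and axioms that involve them, leaves the logic $\LP_h$ of~\cite{BKS10}. For $h=1$, this is $\LP$ with all tautologies as axioms.

\begin{corollary}
If all tautologies are axioms and every constant justifies every axiom, then $\LP_h$ and its reflected fragment are $\PS$-complete for every $h\geq1$.
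\end{corollary}

\begin{proof}
Soundness, Lemmas~\ref{lem:gen} and~\ref{lem:small}, and the proofs in Sect.~\ref{sec:upper} remain valid when the clauses for the deleted operations are omitted. In Lemmas~\ref{lem:tests} and~\ref{lem:pspace}, let $o$ and $a$ be one and the same constant of sort $1$. It has all the properties required of these two terms, and the proofs then use only sort $1$. \qed
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} limits further improvements of the finite model property. If every non-theorem of $\LPC$ had a countermodel with a description of polynomial length, verifiable at a fixed level of the polynomial hierarchy, then this hierarchy would equal $\PS$.
\end{remark}

\section{Conclusions}

We have strengthened the completeness theorem for $\LPC$ to a finite model property with model checking in polynomial space, and we have proved the matching lower bound. For $h\geq2$, the logic $\LPC$ is thus easier than $\SC$ unless $\PS=\mathrm{EXPTIME}$.

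The classification also locates the difficulty. For effective, schematic, weakly appropriate specifications without a tautology constant, evidence for common knowledge costs nothing beyond the familiar $\Pi_2^p$ bound for $\LP$. The jump to $\PS$ comes from letting one constant justify all tautologies, and it occurs without common knowledge too.

We have not addressed the realization problem of~\cite{BKS10}; see~\cite{Sha24} for a realization theorem for the related logic of transitive closure. Our $\PS$ lower bound uses inspection on compound terms, and it would be interesting to know whether the jump also occurs in justification logics without that operation.

\end{document}
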